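# How the Star Ladder Sets the Cost of Learning Price Discounts: Minimax Rates and a Sharp Cube-Root Law

Claude

*Autonomous unpublished manuscript*

A new seller in an E-commerce system climbs a ladder of stars, and the discount that best trades profit against ramp-up time changes along the way. We ask how the shape of this ladder affects the cost of learning buyers' discount preferences. We use the model of Xie, Ma, and Lui, in which the undiscounted sales rate at each star is known, and we measure regret over $n$ sales against the optimal reputation-dependent mechanism. For $M$ evenly spaced discounts and rates within a bounded ratio, we determine the minimax regret of *every* ladder up to constant factors, once $M$ and $n$ exceed a constant. The best ladder with $S$ stars has regret of order
$$\min\{n^{2/3},\ \sqrt{Mn},\ M\sqrt{n/S}+M^{4/3}n^{1/3}\},$$
so finer ladders can make learning polynomially cheaper. For fixed $M$, generic preferences, and ladders that closely follow a smooth, strictly monotone curve, we also find the leading constant of the locally minimax regret. Each time the optimal discount steps down to a nonzero level, learning costs $(\gamma G+o(1))n^{1/3}$. Here $G$ is explicit and $\gamma$ is a universal constant defined by a Gaussian control problem. This law persists under independent rating errors with positive drift.

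CCS Concepts: • **Information systems → Electronic commerce**; • **Theory of computation → Online learning algorithms**

Additional Key Words and Phrases: Reputation systems, price discounts, stochastic bandits, minimax regret, singular control

## 1 INTRODUCTION

E-commerce platforms summarize a seller's record by a number of stars. Sellers with few stars see few buyers, so a newcomer has a reason to buy early transactions with discounts. She must learn how buyers respond to discounts while she climbs.

Xie, Ma, and Lui [13] formulated this task as a stochastic bandit problem. They observed that the optimal discount varies with the star level, and that a quickly rising ladder leaves too little data to learn each star separately. For several stars they therefore learn the best *fixed* discount. This loses an amount linear in the number of sales whenever each fixed discount is noticeably suboptimal on a constant fraction of the climb.

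We treat the ladder itself as the object of study: *which ladders make the optimal mechanism expensive to learn, and how cheap can learning become?* A long stay at one star lets two discounts remain nearly tied for a long time. Frequent promotions break such ties. However, a rising reputation passes each tie only once, so the seller must sample the next discount before it becomes optimal. Our contributions are

— For evenly spaced discounts and a bounded ratio of rates, we express the minimax regret of any ladder through a concentration function of that ladder. The bounds match without logarithmic factors (Theorem 4.1). They refine the $\tilde O(\sqrt{Mn})$ rate known for arbitrary context sequences [3].

— In the same setting, we show that an even ladder is optimal up to constants among ladders with $S$ stars. A ladder whose thresholds at least double at each star is as bad as having no stars (Corollary 4.2).

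— For smooth fine ladders, fixed $M$, and generic preferences, we determine the locally minimax regret up to a factor $1+o(1)$ whenever the optimal discount steps down to a nonzero level (Theorem 5.3). The key is an identity that turns regret into the cost of a one-sided version of the Bather–Chernoff spaceship control problem [4].

— We extend this sharp law to independent rating errors with positive drift (Theorem 6.1).

Sections 2 and 3 give the model and the objective. Section 4 treats arbitrary ladders, Section 5 fine ladders, and Section 6 human factors. Section 7 discusses related work and Section 8 concludes. Proofs are in the Appendix.

## 2 SYSTEM MODEL

We follow [13]. A seller starts with score $0$ and aims for score $n$. Until Section 6, each sale adds one point. The map $\mathcal S$ converts scores to stars, and buyers visit a seller with $k$ stars as a Poisson process of rate $\lambda_k$, nondecreasing in $k$.

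The discount rates are $0=d_0<\dots<d_M$. At level $m$ a visitor buys with an unknown probability $P_m$, nondecreasing in $m$. The price is $p$ and the undiscounted unit profit is $u$.

Before sale $i$, a mechanism $\mathcal M$ picks a level $m_i$ from past data, possibly at random. It then observes the waiting time $w_i$. As in [13], the undiscounted rates $\rho_i=\lambda_{\mathcal S(i-1)}P_0$ are known. Hence the seller observes $\rho_iw_i$, which is exponential with mean $\theta_{m_i}$, where $\theta_m=P_0/P_m$. The unknown vector lies in
$$\Theta=\{\theta:1=\theta_0\ge\theta_1\ge\dots\ge\theta_M>0\}.$$

*Definition 2.1.* The *weight* of sale $i$ is $x_i=n\rho_i^{-1}/\sum_{k=1}^n\rho_k^{-1}$. The sequence $x_1\ge\dots\ge x_n$ is the *ladder*. It has $S$ stars if it takes $S$ values.

## 3 DESIGN OBJECTIVE

Fix $\alpha\in(0,1)$. The objective $z$ of [13] is $\alpha$ times the relative reduction in expected ramp-up time, minus $1-\alpha$ times the relative loss of short-term profit. Put
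$$c_m=\frac{(1-\alpha)p\,d_m}{\alpha u},\qquad \ell_i(m)=x_i\theta_m+c_m .$$
Then $z(\mathcal M)=\alpha-\frac{\alpha}{n}\sum_i\mathbb E\,\ell_i(m_i)$. The optimal mechanism $\mathcal M^*$ knows $\theta$ and minimizes each $\ell_i$.

*Definition 3.1.* The *gap* of level $m$ at sale $i$ is $\ell_i(m)-\min_k\ell_i(k)$. The *regret* is the expected sum of the gaps incurred:
$$\mathrm{Reg}(\mathcal M,\theta)=\frac n\alpha\,\big(z(\mathcal M^*)-z(\mathcal M)\big).$$

## 4 RAMPING UP AN ARBITRARY LADDER

In this section, $c_m=\kappa m/M$ and all weights lie in $[1/\Lambda,\Lambda]$. Constants may depend on $\kappa$ and $\Lambda$, but not on $n$, $M$, or the ladder. Let $K=\min\{M,\lfloor n^{1/3}\rfloor\}$.

### 4.1 Online Discount Algorithm

Let $W(\epsilon)$ be the largest number of sales whose weights can be covered by $K$ closed intervals of length $K\epsilon$. Define
$$\Phi=\inf_{0<\epsilon\le1/K}\Big\{\frac K\epsilon+\epsilon\,W(\epsilon)\Big\}.\tag{1}$$
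The first term is the cost of learning $K$ levels to accuracy $\epsilon$. The second is the cost of the near-ties that this accuracy leaves unresolved.

Write $\hat\theta_m(N)$ for the mean of the first $N$ observations at level $m$, and $N_m$ for the number of uses of $m$ so far.

**ALGORITHM 1:** Online Discount Algorithm for an Arbitrary Ladder

1. Choose $\epsilon$ attaining (1) within a factor of two. Set $\beta(N)=\epsilon(\epsilon^2N)^{-2/3}$.
2. Retain the nonnegative levels among $M,M-q,M-2q,\dots$, where $q=\lceil M/K\rceil$. Use each once.
3. At each later sale $i$, use a retained level minimizing $x_i\big(\hat\theta_m(N_m)-\beta(N_m)\big)+c_m$.

Step 3 pools observations across stars. The ladder enters the exploration bonus only through $\epsilon$.

### 4.2 The Minimax Regret

**Theorem 4.1.** *Suppose $K\ge\max\{3,6\kappa\Lambda\}$. For every ladder with weights in $[1/\Lambda,\Lambda]$,*
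$$\inf_{\mathcal M}\sup_{\theta\in\Theta}\mathrm{Reg}(\mathcal M,\theta)\asymp\Phi,$$
*and Algorithm 1 attains this order.*

**Corollary 4.2.** *Under the same assumptions, let*
$$F(S)=\min\{n^{2/3},\ \sqrt{Mn},\ M\sqrt{n/S}+M^{4/3}n^{1/3}\}.$$

*(a) Every ladder with $S$ stars has minimax regret $\Omega(F(S))$ and $O(F(1))$.*

*(b) The order $F(S)$ is attained if each star holds $O(n/S)$ sales and consecutive weights differ by $\Omega(1/S)$.*

*(c) If one star holds at least half of the sales, the order is $F(1)\asymp\min\{n^{2/3},\sqrt{Mn}\}$.*

**Remark.** Refining the ladder improves the order only when $S\gg M$ and $M\ll n^{1/5}$. The improvement stops at about $S=n^{1/3}M^{-2/3}$ stars. Part (c) applies whenever each threshold is at least twice the preceding one and the target is a threshold, as with eBay's $10,50,100$.

## 5 RAMPING UP A FINE LADDER

Now fix $M$ and arbitrary costs $0=c_0<\dots<c_M$, and let $n\to\infty$. Let $X:[0,1]\to(0,\infty)$ be a known $C^1$ function with $X'<0$. We call the ladders *fine* if
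$$\max_i|x_i-X(i/n)|=o(n^{-1/3}).\tag{2}$$
For example, (2) holds when $X$ is sampled at $S\gg n^{1/3}$ equally long stars.

Call $\theta$ *regular* if it is strictly decreasing and $m\mapsto X(f)\theta_m+c_m$ has one minimizer at $f\in\{0,1\}$ and at most two at each $f\in(0,1)$. Regular vectors form an open set of full measure. As $f$ increases, the minimizer runs through levels $a_0>\dots>a_J$, switching at $0<f_1<\dots<f_J<1$. The levels $a_j$ are locally constant in $\theta$, and the $f_j$ are $C^1$ in $\theta$. With $\delta_j=\theta_{a_j}-\theta_{a_{j-1}}$, put
$$\nu_j=\Big(\frac{nX(f_j)\theta_{a_j}}{\delta_j|X'(f_j)|}\Big)^{2/3},\qquad G_j=\Big(\frac{X(f_j)^4\,\theta_{a_j}^4}{\delta_j|X'(f_j)|}\Big)^{1/3}.$$
The scale $\nu_j$ is chosen so that $\nu_j$ observations of the new level locate switch $j$ to within about $\nu_j$ sales.

### 5.1 From Regret to a Control Problem

Let sale $i$ occupy the interval $(i-1,i]$, and rescale so that $\nu_j$ sales have unit length. Suppose the switch is at position $\tau$. Using the wrong level at position $s$ then costs approximately a constant times $|s-\tau|$.

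Let $U(s)\in\{0,1\}$ indicate use of the new level, with $U=0$ far to the left. Put $N(s)=\int_{-\infty}^sU$ and $A(s)=s-N(s)$. Both are nondecreasing.

**Lemma 5.1.** *For $s_0\le\tau\le s_1$, write $N_0=N(s_0)$ and*
$$I=\int_{s_0}^{s_1}\big[(\tau-s)^+U(s)+(s-\tau)^+(1-U(s))\big]\,ds.$$
*Then*
$$I+N_0(\tau-s_0)+\tfrac12N_0^2=\tfrac12(A(s_1)-\tau)^2+\int_{s_0}^{s_1}N\,dA.$$

The seller thus steers a nondecreasing quantity $A$ toward an unknown target $\tau$. She pays for the squared final miss, and each move is priced at the amount of data already collected.

We discretize this problem. For $0<h\le1/2$, let $t_0=0$ and $t_l=h(1+h)^{l-1}$ for $1\le l\le L$, where $L$ is the first index with $t_L\ge1/h$. Let $\zeta_2,\dots,\zeta_{L+1}$ be independent centered Gaussians. The variance of $\zeta_l$ is $1/t_{l-1}-1/t_l$ for $l\le L$, and that of $\zeta_{L+1}$ is $1/t_L$. Define
$$v_{L+1}(y)=\tfrac12y^2,\qquad v_{l-1}(y)=\mathbb E\min_{y'\le y+\zeta_l}\big\{t_{l-1}(y+\zeta_l-y')+v_l(y')\big\},\tag{3}$$
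$$\gamma_h=\min_yv_1(y),\qquad\gamma=\sup_h\gamma_h .$$
Let the threshold $y_l$ solve $v_l'(y_l)=t_{l-1}$.

**Lemma 5.2.** *The thresholds exist and $\gamma_h>0$. Let $(\mathcal F_l)_{l=1}^{L+1}$ be a filtration with $\zeta_l$ measurable for $\mathcal F_l$ and independent of $\mathcal F_{l-1}$. Let $\mu_1\in L^2(\mathcal F_1)$ and $\mu_l=\mu_{l-1}+\zeta_l$.*

*(a) Every adapted, square-integrable sequence $A_1\le\dots\le A_{L+1}$ satisfies*
$$\mathbb E\Big[\tfrac12(\mu_{L+1}-A_{L+1})^2+\sum_{l=2}^{L+1}t_{l-1}(A_l-A_{l-1})\Big]\ge\gamma_h.$$

*(b) For $A_l=\max_{k\le l}(\mu_k-y_k)$,*
$$\mathbb E\Big[\tfrac12(\mu_{L+1}-A_L)^2+\sum_{l=2}^{L}t_{l-1}(A_l-A_{l-1})\Big]\le\gamma_h+h.$$

### 5.2 Online Discount Algorithm

Given estimates for an old level $a$ and a new level $b$, the *estimated crossing* is
$$\hat\imath=nX^{-1}\Big(\frac{c_a-c_b}{\hat\theta_b-\hat\theta_a}\Big).$$
The argument is projected onto $[X(1),X(0)]$, and $\hat\imath=0$ if $\hat\theta_b\le\hat\theta_a$. We always estimate $\theta_0$ by its known value $1$.

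**ALGORITHM 2:** Probe-and-Return Algorithm with Parameter $h$

1. Use each level $\lceil n^{1/4}\rceil$ times. From these pilot estimates, compute the levels $a_j$ and estimates $\tilde f_j,\tilde\nu_j$. *Window $j$* consists of the sales within $n^{8/9}$ of $n\tilde f_j$. If the estimate is not regular, or the windows are not separated from each other and from the pilot, use level $0$ from now on.
2. Use $a_0$ before window $1$. Use $a_j$ after window $j$, until the next window.
3. In window $j$, put $a=a_{j-1}$, $b=a_j$, and $\nu=\tilde\nu_j$. Estimate $\theta_a$ from the stretch of Step 2 just completed. If $b=0$, switch from $a$ to $b$ at $\hat\imath$. Otherwise go to Step 4.
4. Let $t$ increase through the values $h2^{-k}\ge n^{1/4}/\nu$ with $k\ge1$, and then through $t_1,\dots,t_L$. Put $y(t)=t^{-2/3}$ for $t<h$ and $y(t_l)=y_l$. For each $t$, while the window lasts:
   - *Probe.* Use $b$ until it has been used $\lceil t\nu\rceil$ times in this window. Recompute $\hat\imath$ from those observations.
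   - *Return.* Use $a$ while the number of completed sales, minus $\lceil t\nu\rceil$, is below $\hat\imath-\nu y(t)$.

   Then use $b$ for the rest of the window.

The optimal discount only falls, whereas Algorithm 2 lowers and restores it repeatedly near each switch.

**Theorem 5.3.** *The constant $\gamma$ is finite and positive, and $0\le\gamma-\gamma_h=O(h^{1/3})$. For fine ladders and regular $\theta$, put*
$$\Gamma(\theta)=\gamma\sum_{1\le j\le J:\ a_j\ne0}G_j .$$

*(a) For a suitable sequence $h_n\to0$, independent of $\theta$, Algorithm 2 has regret at most $(\Gamma(\theta)+o(1))n^{1/3}$, uniformly on compact sets of regular vectors.*

*(b) For every sequence of mechanisms $\mathcal M_n$, every regular $\theta^\circ$, and every neighborhood $\mathcal U$ of $\theta^\circ$,*
$$\liminf_{n\to\infty}n^{-1/3}\sup_{\theta\in\mathcal U}\mathrm{Reg}(\mathcal M_n,\theta)\ge\Gamma(\theta^\circ).$$

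**Remark.** A switch to level $0$ is free at this order because $\theta_0$ is known. Every other switch is costly, even though the instance is generic. For example, take $X(f)=3/2-f$, $(c_0,c_1,c_2)=(0,0.1,0.2)$, and $\theta=(1,0.5,0.4)$. There is one switch, from level $2$ to level $1$ at $f=1/2$, and $\Gamma=(5/8)^{1/3}\gamma$. Every fixed discount has regret of order $n$ on this instance.

## 6 HUMAN FACTORS

As in [13], let the ratings be i.i.d. in $\{1,0,-1\}$, with probabilities $P^+,P^0,P^-$, independently of discounts and waiting-time noise. Assume that the drift $\phi=P^+-P^->0$ is fixed and known.

For a target score $n_*$, Wald's identity gives $n=n_*/\phi$ expected sales. The weight $x(r)$ at score $r$ is $n$ times the undiscounted mean wait at $r$, divided by the undiscounted expected ramp-up time. The formula for $z$ and Definition 3.1 then hold with a random number of sales.

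**Theorem 6.1.** *If $\sup_{r<n_*}|x(r)-X(r^+/n_*)|=o(n_*^{-1/3})$, then Theorem 5.3 holds with $n=n_*/\phi$.*

## 7 RELATED WORK

**Discounts and reputation.** The model is due to Xie, Ma, and Lui [13]. Their regret bounds concern a single star or the best fixed discount. Xie, Li, and Lui [12] study long-term profit with unknown demand and prove convergence of a Q-learning method.

**Bandits with covariates.** Our problem is a contextual bandit with complete cross-learning. For that class, Balseiro et al. [3] obtain $\tilde O(\sqrt{Mn})$ regret under arbitrary contexts. Han, Zhou, and Weissman [6] prove lower bounds for adversarially chosen contexts. These results concern the worst context sequence, whereas Theorem 4.1 gives the rate for each sequence in our model. The $n^{2/3}$ regime parallels Kleinberg and Leighton [9].

The closest analogue of a single switch is the one-armed model of Goldenshluger and Zeevi [5]. There the covariates are i.i.d., and a bounded density gives logarithmic regret under their conditions. Theorem 5.3 quantifies the cost of meeting the covariates in sorted order. In opportunistic bandits [11], a known load scales the gaps but the best arm never changes. In smooth non-stationary bandits [7], the trends themselves are unknown.

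**Techniques.** Horizon-dependent bonuses that remove logarithmic factors come from Lai [10] and Audibert and Bubeck [1]. The testing step in Theorem 4.1 follows Auer et al. [2], and its covering step is a Vitali argument. Recursion (3) discretizes a monotone follower problem [8]. It is a one-sided form of the problem of Bather and Chernoff [4], in which corrections become dearer as information about a target improves. We have not found this problem linked to bandit regret before.

## 8 CONCLUSION

For evenly spaced discounts and a bounded ratio of rates, one concentration function of the star ladder determines the minimax cost of learning. On smooth fine ladders with generic preferences, each step down to a nonzero discount costs an explicit multiple of $\gamma n^{1/3}$ in the locally minimax sense. All of these results assume known undiscounted rates, and the sharp law is asymptotic. Recursion (3) approximates $\gamma$ to any accuracy, but we have no closed form for it.

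## APPENDIX

The letters $c$ and $C$, without a level subscript, denote positive constants that may change from line to line.

**Lemma 1.** *(a) For $q\ge2$, $\big\|\sup_{N'\ge N}|\hat\theta_m(N')-\theta_m|\big\|_q\le C_qN^{-1/2}$.*

*(b) If $t\le1$ and $\|Y\|_{18}\le Ct^{-1/2}$, then $\mathbb E[|Y|^k\mathbf 1\{|Y|>t^{-2/3}\}]\le C't$ for $k\in\{2,3\}$.*

*Proof.* Part (a) is the Marcinkiewicz–Zygmund inequality combined with Doob's inequality for the reverse martingale of sample means. In (b), the expectation is at most $t^{2(18-k)/3}\mathbb E|Y|^{18}\le C't^{3-2k/3}$. □

### Proof of Theorem 4.1: Upper Bound

There are at most $K+1$ retained levels, and their costs are at least $\kappa/K$ apart. Nothing is discarded if $K=M$. Otherwise $n\le8K^3$, and rounding a level up to a retained one loses at most $2\kappa/K$ per sale. The total loss is $O(K^2)=O(K/\epsilon)$. We therefore measure gaps among retained levels. Step 2 costs $O(K)$.

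Define
$$Z_m=\epsilon^{-1}\sup_N\big(\hat\theta_m(N)-\theta_m-\beta(N)\big)^+,\qquad O_m(N)=\big(\theta_m-\hat\theta_m(N)+\beta(N)-2\epsilon\big)^+ .$$
Apply Lemma 1 on the blocks $t/2<\epsilon^2N\le t$ for $t=1,\frac12,\frac14,\dots$, and apply Lemma 1(a) on $\epsilon^2N>1$. This gives $\mathbb EZ_m^3\le C$.

For $N\le\epsilon^{-2}$ we have $\mathbb EO_m(N)\le N^{-1/2}+\beta(N)$. For larger $N$ we have $\mathbb EO_m(N)\le\epsilon^{-3}\mathbb E|\hat\theta_m(N)-\theta_m|^4\le C\epsilon^{-3}N^{-2}$. Thus $\sum_N\mathbb EO_m(N)\le C/\epsilon$.

Fix a best level $m_i^*$ for each sale, and let $\Delta_i$ be the smallest gap of any other level. Suppose sale $i$ uses $m$ after $N$ earlier uses. Comparing the indices of $m$ and $m_i^*$ bounds the gap by $\Lambda O_m(N)+\Lambda\epsilon(2+Z_{m_i^*})$. So the gap is at most
$$2\Lambda O_m(N)+V_i\mathbf 1\{V_i\ge\Delta_i\},\qquad V_i=2\Lambda\epsilon(2+Z_{m_i^*}).$$
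Each pair $(m,N)$ occurs at most once, so the first terms total $O(K/\epsilon)$ in expectation. The second term has mean at most $C\epsilon\min\{1,(\epsilon/\Delta_i)^2\}$.

It remains to count near-ties. Level $m$ is best on an interval $J_m\subseteq[1/\Lambda,\Lambda]$ of weights. Suppose $x_i\in J_m$ and another level has gap at most $\eta\le\kappa/(2K)$ there. The two costs differ by at least $\kappa/K$, so the two slopes differ by at least $\kappa/(2K\Lambda)$. The gap is nonnegative on $J_m$. Hence $x_i$ is within $2K\Lambda\eta/\kappa$ of an endpoint of $J_m$. For larger $\eta$ this conclusion is trivial.

Consequently $\#\{i:\Delta_i\le2^k\epsilon\}\le C2^kW(\epsilon)$ for $k\ge0$. The second terms total at most $C\epsilon W(\epsilon)\sum_k2^k4^{-k}$. □

### Proof of Theorem 4.1: Lower Bound

**Choosing the scale.** Let $\epsilon_0=1/(24\Lambda^3K)$. By pigeonhole, $W(\epsilon_0)\ge cn\ge cK^3$. Choose a constant $\omega>0$ with $\epsilon_0^2W(\epsilon_0)\ge2\omega K$ and $288\kappa^2\Lambda^4\omega\le1$.

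Let $\epsilon$ be the smallest number of the form $2^{-r}\epsilon_0$, with integer $r\ge0$, for which $\epsilon^2W(\epsilon)\ge2\omega K$. Evaluating (1) at $\epsilon/2$ gives $\Phi\le CK/\epsilon$. Put $H=\omega/\epsilon^2$ and $\eta=6\kappa\Lambda^2\epsilon$, so that $8\eta^2H\le1$.

**Choosing the ties.** For $k\in\{1,2,4,\dots\}$, call $(x,k)$ *heavy* if at least $kH$ sales have weights within $K\epsilon/k$ of $x$. Since $W(\epsilon)\ge2KH$, at least $KH$ sales have $(x_i,1)$ heavy. For these sales, let $k(x_i)$ be the largest heavy $k$.

Put $D=\lceil12\Lambda^4\rceil+1$. Scan these weights in decreasing order of $k(x)$. Keep $x$ if it is farther than $DK\epsilon/k(x)$ from all points already kept. Denote the kept points by $\xi_j$, and put $k_j=k(\xi_j)$. Then
$$|\xi_j-\xi_{j'}|>DK\epsilon/\min\{k_j,k_{j'}\}\qquad(j\ne j').\tag{4}$$

A scanned sale with $k(x_i)=k$ lies within $DK\epsilon/k$ of some $\xi_j$ with $k_j\ge k$. Cut that neighborhood into $4D$ pieces of length $K\epsilon/(2k)$. A piece containing such a sale holds fewer than $2kH$ sales, because $(x_i,2k)$ is not heavy. Summing over $k\le k_j$ and over $j$ gives $KH\le16DH\sum_jk_j$.

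Let $K_0=\lfloor\frac13\min\{K,K/(2\kappa\Lambda)\}\rfloor\ge1$. If the largest $k_j$ exceeds $K_0$, keep only that point and replace its $k_j$ by $K_0$. Otherwise keep the longest initial part of the list with $\sum k_j\le K_0$. In both cases $cK\le\sum k_j\le K_0$.

The *core* of $j$ consists of the sales with weights within $K\epsilon/k_j$ of $\xi_j$. It has at least $k_jH$ sales, and the cores are disjoint.

**The instances.** Use the levels $0,q',2q',\dots,3q'\sum_jk_j$, where $q'=\lfloor M/K\rfloor$. Their cost spacing $\Delta$ lies in $[\kappa/(2K),\kappa/K]$. Every other level copies the $\theta$ of the nearest used level below it. It then gives the same observations at a higher cost, so we may assume it is never chosen.

Sort the $\xi_j$ increasingly and give each a group of $3k_j$ consecutive steps. At each step of group $j$, decrease $\theta$ by $\Delta/\xi_j$. The total decrease is at most $1/2$. At weight $x$, such a step changes the loss by $\Delta(1-x/\xi_j)$. So the minimum loss, which we call the *base minimum*, is always attained at the end of some group.

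The *candidates* of group $j$ are its levels in positions $k_j,\dots,2k_j-1$, counting from $0$. At weight $x$, a candidate exceeds the base minimum by at least $k_j\Delta|x-\xi_j|/\Lambda$. By (4), on the core of $j$:

- candidates of $j$ exceed the base minimum by at most $3\kappa\Lambda\epsilon=\eta/(2\Lambda)$;
- candidates of other groups exceed it by at least $(D-1)\kappa\epsilon/(2\Lambda)\ge\Lambda\eta$.

Now perturb the groups independently. With probability $1/2$, raise $\theta$ by $\eta$ at all candidates of the group. Otherwise, lower it by $\eta$ at one uniformly chosen candidate and raise it at the others. Since $2\eta\le\Delta/\Lambda$, the result lies in $\Theta$ and has all coordinates at least $1/2$.

If no candidate of $j$ is lowered, every use of one has gap at least $\eta/\Lambda$. If one is lowered, every sale in the core of $j$ that does not use it has gap at least $\eta/(2\Lambda)$. Call both kinds of sale *mistakes* for $j$. Each sale is a mistake for at most two groups.

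**Testing.** Fix the other groups. Let $\mathbb P_0$ be the law with no candidate of $j$ lowered, and $\mathbb P_m$ the law with $m$ lowered. Let $N_m$ be the total number of uses of $m$.

Suppose the expected number of mistakes under $\mathbb P_0$ is below $k_jH/16$. Then the average of $\mathbb E_0N_m$ over the candidates is below $H/16$. By Markov's inequality, the average of $\mathbb P_0(N_m\ge k_jH/2)$ is at most $1/8$.

The divergence between exponentials with means $\theta+\eta$ and $\theta-\eta\ge1/2$ is at most $8\eta^2$. Hence $\mathrm{KL}(\mathbb P_0\|\mathbb P_m)\le8\eta^2\mathbb E_0N_m$. By Pinsker's and Jensen's inequalities, the average of $\mathbb P_m(N_m\ge k_jH/2)$ is at most $1/8+1/\sqrt{32}<1/2$. So the expected number of mistakes under $\mathbb P_m$ averages at least $k_jH/4$.

In either case, group $j$ has at least $k_jH/32$ expected mistakes under the prior. The Bayes regret is at least $c\eta H\sum_jk_j\ge cK/\epsilon\ge c\Phi$. □

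### Proof of Corollary 4.2

Taking the $K$ longest stars gives $W(\epsilon)\ge n\min\{1,K/S\}$. Partitioning the range of weights into intervals of length $K\epsilon$ gives $W(\epsilon)\ge cn\min\{1,K^2\epsilon\}$. Hence
$$c\min\{n,\ Kn/S+K^2n\epsilon\}\le W(\epsilon)\le n.$$
In (b), an interval of length $K\epsilon$ meets $O(1+SK\epsilon)$ stars, so the left bound is tight. In (c), $W\ge n/2$.

The two branches of (1) are minimized, up to constants, at $\epsilon=\sqrt{K/n}$ and at $\epsilon=\min\{\sqrt{S/n},(Kn)^{-1/3}\}$. Both values are at most $1/K$. The minima have orders $\sqrt{Kn}$ and $K\sqrt{n/S}+K^{4/3}n^{1/3}$. The smaller has order $F(S)$, both when $K=M$ and when $K<M$. □

### Proof of Lemma 5.1

The integrand equals $(\tau-s)^++(s-\tau)(1-U)$. Also $dA=(1-U)\,ds$ and $s=A+N$. Therefore
$$I=\tfrac12(\tau-s_0)^2+\tfrac12(A(s_1)-\tau)^2-\tfrac12(s_0-N_0-\tau)^2+\int_{s_0}^{s_1}N\,dA.$$
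Expanding the third term completes the proof. □

### Proof of Lemma 5.2

Backward induction gives $v_{l-1}'(y)=\mathbb E\min\{v_l'(y+\zeta_l),t_{l-1}\}$. For $l\le L$, the function $v_l'$ is continuous and increases strictly from $-\infty$ to $t_l$. So $y_l$ exists, and the minimizer in (3) is $\min\{y+\zeta_l,y_l\}$.

The function $v_L$ is continuous, positive, and coercive. Thus $\gamma_h\ge\min v_L>0$.

Equation (3) is the Bellman equation for the state $\mu_l-A_l$. This proves (a), with equality for $A_l=\max_{k\le l}(\mu_k-y_k)$.

Omitting the last move from this optimal rule adds $\frac12((\mu_{L+1}-A_L-t_L)^+)^2$ to its cost. Since $t_L-t_{L-1}\ge2/3$,
$$v_L'(t_L)=t_L-(2\pi t_L)^{-1/2}\ge t_{L-1}.$$
Hence $\mu_L-A_L\le y_L\le t_L$. The added cost is at most $\frac12\zeta_{L+1}^2$, whose mean is at most $h$. □

### Proof of Theorem 5.3

**Lemma 2.** *Let $\theta$ tend to a regular $\theta^\circ$ as $n\to\infty$. Fix $j$, and put $a=a_{j-1}$, $b=a_j$, $G=G_j(\theta^\circ)$. Measure positions in units of $\nu\sim\nu_j(\theta^\circ)$ sales, and let $\tau$ be the position of $nf_j(\theta)$. On any stretch of $o(n)$ sales around $\tau$, levels other than $a,b$ have gaps bounded away from zero. Moreover, uniformly over positions $s$ in sale $i$,*
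$$\ell_i(a)-\ell_i(b)=Gn^{1/3}\nu^{-1}\big[(1+o(1))(s-\tau)+o(1)\big].\tag{5}$$
*Over any set of these sales that use $a$ or $b$, the gaps sum to $Gn^{1/3}[(1+o(1))I'+o(1)]$, where $I'$ is their contribution to $I$.*

*Proof.* The first claim follows from regularity. The left side of (5) equals $\delta_j(X(f_j)-x_i)$. Expand $X$, and use (2) and the identity $\delta_j|X'(f_j)|\nu_j^2/n=G_jn^{1/3}$.

Let $e_n\to0$ bound the additive error in brackets. Positions with $|s-\tau|\le\sqrt{e_n}$ contribute $O(e_n)$ in total. Elsewhere the sign in (5) is that of $s-\tau$, and the error is a factor $1+o(1)$. □

**Lower bound.** Fix $h$ and $0<\sigma<h$. Sums over $j$ range over the switches with $a_j\ne0$.

*Step 1: the prior.* Independently for each such $j$, let
$$\theta_{a_j}=\sigma\nu_j\theta^\circ_{a_j}/V^{(j)},\qquad V^{(j)}\sim\mathrm{Gamma}(\sigma\nu_j,1),\qquad\nu_j=\nu_j(\theta^\circ).$$
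The other coordinates stay at $\theta^\circ$. A mechanism can be run on these observations even when $\theta\notin\Theta$. The event $\mathcal E=\{\|\theta-\theta^\circ\|_\infty\le n^{-1/3}\ln n\}$ fails with probability at most $Ce^{-c\ln^2n}$. For large $n$ it implies $\theta\in\mathcal U$.

For switch $j$, place the origin at $nf_j(\theta^\circ)$ and use the unit $\nu=\nu_j$. Put $R=\ln^2n$. Let the window $[s_0,s_1]$ be $[-R^3,R^3]$, rounded to sale boundaries. On $\mathcal E$ we have $|\tau|\le R$. Let $U$ indicate all uses of $b=a_j$, and set $C_j=I+N_0(\tau-s_0)$.

*Step 2: charging.* We claim that on $\mathcal E$ the sum of gaps is at least
$$(1-o(1))\,n^{1/3}\sum_jG_jC_j-o(n^{1/3}).\tag{6}$$
The term $C_j$ charges only sales in window $j$ and earlier uses of $a_j$. Each charge is $O(n^{-1/3}R^3)=o(1)$ per sale. There are three cases.

- A sale in window $j$ using $a_{j-1}$ or $a_j$ is charged only by $j$. Lemma 2 covers these sales.
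- A sale in window $j$ using another level has a gap bounded away from zero. This covers all its charges.
- A sale outside all windows is charged at most once, as an early use of some $a_j$. Its gap is at least $\ell_i(a_j)-\ell_i(a_{j-1})$. By monotonicity of $X$, (2), and (5) at $s_0$, this is at least $1-o(1)$ times the charge.

*Step 3: extracting a control.* Fix $j$, and pre-sample an infinite list of observations for each level. Put $n_l=\lceil(t_l-\sigma)\nu\rceil$. For $l\le L$, let $\mathcal F_l$ be generated by the first $n_l$ observations of $b$, the parameters and lists of all other levels, and the mechanism's randomness. Let $\mathcal F_{L+1}$ contain everything.

For $l\le L$, evaluate $A$ at the end of the $n_l$-th use of $b$, or at $s_1$ if that comes first. Project this value onto $[-R,R]$ and call it $A_l$. Let $A_{L+1}$ be the projection of $A(s_1)$. This sequence is adapted and nondecreasing. Define
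$$\Psi=\tfrac12(\tau-A_{L+1})^2+\sum_{l=2}^{L+1}(t_{l-1}-\sigma)(A_l-A_{l-1}).$$

Since $A(s)\le s$, the projection of $A$ is constant before $s_0$. Lemma 5.1 therefore gives $\Psi\le C_j+N_0^2/2$ on $\mathcal E$. Also $\Psi\le3R^2$ on $\mathcal E$ for large $n$. If $C_j<3R^2$, then $N_0=O(1/R)$. In all cases,
$$C_j\ge\Psi-o(1)\quad\text{on }\mathcal E.\tag{7}$$

*Step 4: Gaussian increments.* Let $\Sigma_l$ be $\sigma\nu\theta_b^\circ$ plus the sum of the first $n_l$ observations of $b$. Put $k_l=\sigma\nu+n_l=t_l\nu+O(1)$. By beta–gamma independence, $\Sigma_l/\theta_b$ is $\mathrm{Gamma}(k_l,1)$ and independent of $\mathcal F_l$. Hence $\Sigma_{l+1}/\Sigma_l$ is also independent of $\mathcal F_l$. Set
$$\mu_l'=\sqrt\nu\,\ln\frac{\Sigma_l}{k_l\theta_b^\circ}\quad(l\le L),\qquad\mu_{L+1}'=\sqrt\nu\,\ln\frac{\theta_b}{\theta_b^\circ}.$$
Each increment $\mu_l'-\mu_{l-1}'$ is independent of $\mathcal F_{l-1}$ and has a continuous law with bounded fourth moment. By the central limit theorem, this law converges to that of $\zeta_l$. Realize $\zeta_l$ as the quantile transform of the increment. Then $\zeta_l$ meets the hypotheses of Lemma 5.2 and differs from the increment by $o(1)$ in $L^2$.

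Define
$$\mu_1=\mu_1'-\sqrt\nu\,(\theta_a-\theta_a^\circ)/\theta_b^\circ,\qquad\mu_l=\mu_{l-1}+\zeta_l,$$
where $a=a_{j-1}$. Differentiating $X(f_j)=(c_a-c_b)/\delta_j$ shows that on $\mathcal E$,
$$\tau=(1+o(1))\sqrt\nu\,\big(\delta_j(\theta)-\delta_j(\theta^\circ)\big)/\theta_b^\circ.$$
Define $\tau=\mu_{L+1}$ off $\mathcal E$. Then $\|\tau-\mu_{L+1}\|_2\to0$.

We have $t_{l-1}-\sigma\ge(1-\sigma/h)t_{l-1}$ for $l\ge2$. Lemma 5.2(a) and the triangle inequality in $L^2$ give $\mathbb E\Psi\ge(1-\sigma/h)\gamma_h-o(1)$. By Cauchy–Schwarz, $\mathbb E[\Psi\mathbf 1_{\mathcal E^c}]\to0$. Combining this with (6) and (7), and letting $\sigma\to0$, yields
$$\liminf_n n^{-1/3}\sup_{\mathcal U}\mathrm{Reg}\ge\gamma_h\sum_jG_j(\theta^\circ)\quad\text{for every }h.\tag{8}$$

**Upper bound.** Fix $h$, and let $\theta$ tend to a regular $\theta^\circ$. The constants below do not depend on $h$ and are bounded for $\theta^\circ$ in a compact regular set.

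The pilot costs $O(n^{1/4})$. Except with probability $Ce^{-n^{c}}$, all its estimates are within $n^{-0.12}$ of the truth. Condition on such a pilot. The levels $a_j$ are then correct, $\tilde\nu_j\sim\nu_j$, and each true switch is within $O(n^{0.88})=o(n^{8/9})$ of its window's center. By (2), no further regret arises outside the windows.

In window $j$, place the origin at the true switch, so that $\tau=0$. The window starts at some $s_0<0$ with $|s_0|=O(n^{2/9})$. The estimate $\hat\theta_a$ uses order $n$ observations, and $\hat\imath$ is a $Cn$-Lipschitz function of $\hat\theta_b-\hat\theta_a$. If $b=0$, the scaled error in $\hat\imath$ is $O(n^{-1/6})$ in $L^2$, so $\mathbb EI=o(1)$.

Suppose $b\ne0$. Let Step 4 run to completion even if it passes the end of the window. This can only increase $I$. Let $\hat\tau_t$ be the scaled estimated crossing at stage $t$, including the rounding, of at most $1/\nu$, in the return rule. Lemma 1(a) gives $\|\hat\tau_t\|_{18}\le Ct^{-1/2}$ for large $n$. The central limit theorem and the delta method give
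$$(\hat\tau_{t_l})_{l\le L}\Rightarrow(\mathcal B(t_l)/t_l)_{l\le L},\tag{9}$$
where $\mathcal B$ is a standard Brownian motion.

Count only uses of $b$ inside the window, so that $N_0=0$. After stage $t$, the value of $A$ is
$$A_t=\max\Big\{s_0,\ \max_{t'\le t}(\hat\tau_{t'}-y(t'))\Big\}.$$
Let $A_{t^-}$ be its value before that stage. Since $t\nu\ge n^{1/4}$, Lemma 5.1 gives $I\le(1+o(1))(Q+Q_0)$, where
$$Q=\tfrac12A_{t_L}^2+\sum_{l=2}^Lt_l(A_{t_l}-A_{t_{l-1}}),\qquad Q_0=\sum_{t\le h}t(A_t-A_{t^-}).$$

*Bounding $Q$.* Write $A_{t_l}=\max\{B,A_l'\}$, where $B=A_{h^-}$ and $A_l'=\max_{k\le l}(\hat\tau_{t_k}-y_k)$. Lemma 1(b) gives $\mathbb E(B^+)^2\le C\sum_{t<h}t\le Ch$. Taking a maximum with $B$ does not enlarge increments, and $A_{t_L}^2\le(A_L')^2+(B^+)^2$. Hence
$$Q\le\tfrac12(B^+)^2+(1+h)\Big[\tfrac12(A_L')^2+\sum_{l=2}^Lt_{l-1}(A_l'-A_{l-1}')\Big].$$

Append $0$ as a last coordinate to the limit vector in (9). By time inversion, the resulting sequence has independent increments distributed as $\zeta_2,\dots,\zeta_{L+1}$. The cost in Lemma 5.2(b) depends only on those increments. The moment bound gives uniform integrability, so
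$$\limsup_n\mathbb EQ\le(1+h)(\gamma_h+h)+Ch.$$

*Bounding $Q_0$.* Summation by parts on the dyadic grid gives
$$Q_0=hA_h-\sum_{t<h}tA_t-t_{\min}s_0 ,$$
where $t_{\min}$ is the first grid value. Here $A_h\le A_{t_L}\le1+Q$ and $-tA_t\le t^{1/3}+t|\hat\tau_t|$. Also $t_{\min}|s_0|=O(n^{-5/12+2/9})=o(1)$. Thus $\mathbb EQ_0\le h\,\mathbb EQ+Ch^{1/3}+o(1)$.

Summing over the windows with Lemma 2, we obtain
$$\limsup_nn^{-1/3}\mathrm{Reg}\le\big((1+h)^2\gamma_h+Ch^{1/3}\big)\sum_jG_j(\theta^\circ).\tag{10}$$
Since $\theta\to\theta^\circ$ was arbitrary, this bound is uniform on compact regular sets.

**Matching the bounds.** Apply (8) and (10) in shrinking neighborhoods of the example following Theorem 5.3. For all $h$ and $h'$, this gives
$$\gamma_{h'}\le(1+h)^2\gamma_h+Ch^{1/3}.$$
So $\gamma<\infty$ and $\gamma-\gamma_h=O(h^{1/3})$. Part (b) follows from (8).

For (a), exhaust the regular set by compact sets. On the $k$-th set, choose $h$ so that (10) is within $1/k$ of $\Gamma$. Then let $k$ increase slowly enough with $n$. □

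### Proof of Theorem 6.1

By Hoeffding's inequality, the rating walk stays within $n^{0.6}$ of $\phi i$ for all $i\le2n$, except with probability $Ce^{-n^c}$. On this event there are $n+O(n^{0.6})$ sales. Sale $i$ has weight $X(\min\{i/n,1\})+o(n^{-1/3})$, because $n^{-0.4}=o(n^{-1/3})$.

Condition on such a rating sequence. Revealing it can only help a mechanism, and Algorithm 2 does not use it. The proof of Theorem 5.3 uses the weights only through (2), and never uses monotonicity of the $x_i$. The change in the number of sales affects only the final stretch, where $a_J$ is optimal. Both bounds therefore hold uniformly over these rating sequences.

Off this event, the gaps are bounded and the number of sales has second moment $O(n^2)$. The contribution to the regret is $o(1)$. □
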